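# Load balancing with timed replicas: stationary independence and the accuracy of the cavity formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the timed replica policy of Jinan, Badita, Bodas and Parag, each job is copied to $d$ of $N$ servers, and a copy is dropped if it would wait longer than its threshold. Their formulas for the loss probability and the mean response time rest on a conjecture that, for fixed $d$, the stationary workloads are asymptotically independent. We prove this conjecture for all thresholds, all stable loads and all service distributions with finite mean, allowing any dependence among the service times of a job's replicas.

We also let $d$ grow with $N$. The maximal correlation between the workload trajectories of two servers is at most $M/(N-d+M)$, where $M$ is $1-1/d$ times the mean number of replicas served per job. This bound is attained. At a fixed load, the cavity formulas for the loss probability and the response time distribution have error $O(d/N)$. So does the formula for the mean, under a service moment of order greater than three when the primary threshold is infinite. For independent replicas with a service density and a finite secondary threshold, the cavity distribution is asymptotically exact if and only if $d=o(N)$, and we give a corrected formula that is asymptotically exact for all $d\le N$. For replication on idle secondary servers with independent exponential service times, the optimal number of replicas is of order $\sqrt N$.

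## 1. Introduction

Replication lets a dispatcher reduce latency without knowing the state of the servers, at the price of extra work. Jinan, Badita, Bodas and Parag [1] limit this work by attaching a timer to each replica. Their policy $\pi(d,T_1,T_2)$ sends one primary and $d-1$ secondary replicas to randomly chosen servers. The primary replica is served if its wait is at most $T_1$, and a secondary replica if its wait is at most $T_2$.

A job's response time depends on the joint law of $d$ workloads, which are correlated through shared arrivals. The main theorem of [1, Theorem 7] computes the conditional mean response time as if these workloads were independent. Asymptotic independence is shown there for fixed $d$ over finite time horizons. At stationarity it is left as Conjecture 1, with the remark that a limited range of arrival rates can be handled by adapting [2].

Stationary independence is known for several related models. Bramson, Lu and Prabhakar [2] treat power of $d$ policies, and Shneer and Stolyar [3] treat a large class of redundancy models. The proofs that cover all stable loads use monotonicity, which fails for finite thresholds [1, Example 2]. With both thresholds infinite, the workloads are those of the limited fork-join model. Wang et al. [4] prove asymptotic independence in that model for $d=o(N^{1/4})$, with a fixed load per server and a finite second service moment. The related policy that replicates to idle queues has an approximate analysis for $d\ll N$ [5]. To our knowledge, the conjecture of [1] has remained open for finite thresholds.

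In this paper we measure dependence by maximal correlation. For variables and processes built from common shocks, this quantity has been computed in [6, 7]. The arrival streams of two servers have correlation $(d-1)/(N-1)$, which is too large to give a useful estimate when $d$ is large. Our main observation is that a shared job couples two servers only if both accept it. The Poisson covariance identity of [8] turns this observation into an inequality that bounds the maximal correlation in terms of itself. Solving that inequality requires no monotonicity and no estimate of a mixing time.

### 1.1. Contributions

All results concern stable systems. Asymptotic statements keep the arrival rate per server, the service distribution and the thresholds fixed.

1. Theorem 5 gives a sharp bound on the maximal correlation of two workload trajectories, and Corollary 7 proves Conjecture 1 of [1]. Both need only a finite mean service time and allow dependent replicas.
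2. Theorems 8 and 9 remove the conjecture from the performance formulas of [1] and give explicit errors of order $d/N$. When $T_1=\infty$, this rate for the mean uses a service moment of order greater than three. Convergence alone uses a second moment.
3. For independent replicas with a density and $T_2<\infty$, Theorem 10 gives the asymptotic response time distribution uniformly over $1\le d\le N$. The cavity distribution is asymptotically correct precisely when $d=o(N)$.
4. For $\pi(d,\infty,0)$ with independent exponential service, the error in the mean has exact order $d/N$ for $2\le d\le N$. The optimal $d$ has order $\sqrt N$ (Theorem 13), although the cavity response time decreases in $d$ [1, Lemma 18].

### 1.2. Organization

Section 2 describes the model. Section 3 proves stationary independence, and Section 4 bounds the errors of the cavity formulas. Section 5 studies large numbers of replicas, and Section 6 lists the remaining questions. The longer proofs are in the appendices.

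## 2. System Model and Preliminaries

There are $N\ge2$ servers, and jobs arrive as a Poisson process of rate $\lambda N$. Each job selects an ordered $d$-tuple of distinct servers uniformly at random, where $1\le d\le N$. We write $x\wedge y=\min\{x,y\}$ and $\bar F=1-F$. The standard deviation is denoted by $\sigma(\cdot)$, and the $L^2$ norm by $\|\cdot\|$.

### 2.1. Service

Each job has a vector $(X_1,\dots,X_d)$ of replica service times. These vectors are i.i.d. across jobs and independent of the arrival times and server choices. Every $X_j$ has the same law $G$ on $(0,\infty)$, with mean $1/\mu<\infty$. We put $\rho=\lambda/\mu$.

The coordinates of a service vector may be dependent, and may even be identical. We say *independent replicas* when they are independent, as in the main model of [1].

### 2.2. Threshold based cancellation

Let $0\le T_2\le T_1\le\infty$. Replica $1$ is primary and has threshold $\theta_1=T_1$. The other replicas are secondary and have thresholds $\theta_j=T_2$. Servers work at unit rate in order of arrival. Replica $j$ is *accepted* if it finds a workload of at most $\theta_j$, and is discarded otherwise.

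Throughout, we assume the stability condition
$$\rho\cdot\#\{j:\theta_j=\infty\}<1 .$$

### 2.3. Server

The next two lemmas are proved in Appendix A. The first uses the classical method of renovating events [9].

**Lemma 1.** *Almost surely the following holds for every server $i$, time $t$ and $w\ge0$. If server $i$ starts from workload $w$ at a sufficiently negative time, its workload at time $t$ equals a value $W_i(t)$ that depends on neither $w$ nor the starting time. The law of $(W_1(t),\dots,W_N(t))$ is the unique stationary law of the system.*

The trajectory $W_i(\cdot)$ is a function of the arrivals at server $i$, and the $N$ trajectories are exchangeable. Write $W_i=W_i(0)$, and let $F$ be its distribution function. It depends on $d$, but not on $N$ or on the dependence among replicas.

Let $W\sim F$ and $X\sim G$ be independent, and define
$$p_j=F(\theta_j),\qquad m=\sum_{j=1}^d p_j .$$
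Thus $m$ is the mean number of replicas served per job. Part (a) of the next lemma is the usual level crossing equation for workload dependent arrivals; see [10].

**Lemma 2.** *(a) For $x\ge0$,*
$$F(x)-F(0)=\lambda\sum_j \mathbb E\big[X\wedge(x-W)_+;\,W\le\theta_j\big]. \tag{1}$$
*In particular, $\rho m=1-F(0)$, so $m\le d\wedge\rho^{-1}$. On $(0,\infty)$, the law $F$ has density*
$$F'(w)=\lambda\sum_j\mathbb E\big[\bar G(w-W);\,W\le w\wedge\theta_j\big]\le\mu. \tag{2}$$

*(b) For fixed $\lambda,G,T_1,T_2$, one finite random variable $W^*$ stochastically dominates $W$ for every stable $d$. For $r\ge1$, it satisfies $\mathbb E(W^*)^r<\infty$ whenever $\mathbb EX^{r+1}<\infty$.*

### 2.4. Performance metrics

Poisson arrivals see the stationary law. By exchangeability, we may assume that a tagged job selects servers $1,\dots,d$.

**Definition 3.** The response time, loss probability and conditional mean response time are
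$$R=\min\{W_j+X_j: j\le d,\ W_j\le\theta_j\},\qquad P_L=\mathbb P(R=\infty),\qquad \tau=\mathbb E[R\mid R<\infty],$$
where $\min\emptyset=\infty$. Their *cavity* versions $R^\circ,P_L^\circ,\tau^\circ$ are obtained by replacing $W_1,\dots,W_d$ with independent copies of $W$.

Put $r(t,T)=\mathbb P(W\le T,\ W+X\le t)$. For independent replicas,
$$\mathbb P(R^\circ>t)=(1-r(t,T_1))(1-r(t,T_2))^{d-1},\qquad P_L^\circ=\bar F(T_1)\bar F(T_2)^{d-1},$$
$$\tau^\circ=\frac1{1-P_L^\circ}\int_0^\infty\big(\mathbb P(R^\circ>t)-P_L^\circ\big)\,dt .$$
These are the formulas of [1, Lemma 6 and Theorem 7].

## 3. Asymptotic independence at stationarity

**Definition 4.** Let $\kappa\in[0,1]$ be the supremum of $\operatorname{Corr}(U,V)$ over nonconstant square integrable $U$ and $V$, where $U$ is a function of $(W_1(t))_{t\in\mathbb R}$ and $V$ is a function of $(W_2(t))_{t\in\mathbb R}$.

We use the following case of [8, Theorem 1.5]. Let $\eta$ be a Poisson process of points $z=(t,\xi)$ with intensity $dt\,\nu(d\xi)$, where $t\in\mathbb R$ and $\nu$ is finite. Let $\eta_{<t}$ be its restriction to times before $t$, and put $D_zU=U(\eta+\delta_z)-U(\eta)$. For square integrable functions $U,V$ of $\eta$,
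$$\operatorname{Cov}(U,V)=\mathbb E\iint \mathbb E[D_zU\mid\eta_{<t}]\;\mathbb E[D_zV\mid\eta_{<t}]\;\nu(d\xi)\,dt. \tag{3}$$

**Theorem 5.** *Let $M=(1-1/d)m$. Then*
$$\kappa\le\frac{M}{N-d+M}\le\min\Big\{\frac{d-1}{N-1},\ \frac1{1+\rho(N-d)}\Big\}.$$
*The first inequality is an equality if $T_1=T_2=\infty$. It is also an equality if $T_1=T_2=0$ and $X_1=\dots=X_d$.*

*Proof.* Apply (3) to the job process, with each job marked by its servers and its service vector. Take $U,V$ as in Definition 4.

An added job that does not select server 1 leaves $U$ unchanged. Suppose instead that it arrives at time $t$ and sends replica $j$, of size $x$, to server 1. The trajectory before $t$ is unchanged. The trajectory from $t$ onwards is determined by $W_1(t-)$, the added replica and the later arrivals at server 1.

It follows that $\mathbb E[D_zU\mid\eta_{<t}]$ is a random variable $u_{t,j,x}$ with two properties:

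- it is a function of $(W_1(s))_{s<t}$;
- it vanishes unless $W_1(t-)\le\theta_j$, an event of probability $p_j$.

Define $v_{t,l,x}$ in the same way for $V$ and server 2, and put
$$a_j^2=\lambda\iint\|u_{t,j,x}\|^2\,G(dx)\,dt,\qquad b_l^2=\lambda\iint\|v_{t,l,x}\|^2\,G(dx)\,dt .$$
Replicas with index $j$ reach a given server at rate $\lambda$. Hence (3) gives $\sigma(U)=|a|$ and $\sigma(V)=|b|$, where $|\cdot|$ is the Euclidean norm. For $j\ne l$, jobs send replica $j$ to server 1 and replica $l$ to server 2 at rate $\lambda/(N-1)$. With $\mathbf G$ denoting the law of the service vector, we obtain
$$\operatorname{Cov}(U,V)=\frac{\lambda}{N-1}\sum_{j\ne l}\iint\mathbb E[u_{t,j,x_j}v_{t,l,x_l}]\,\mathbf G(d\mathbf x)\,dt. \tag{4}$$

The two factors $u,v$ in (4) are again functions of the respective trajectories, so the definition of $\kappa$ applies to them. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E[uv]&\le(1-\kappa)|\mathbb Eu||\mathbb Ev|+\kappa\big(|\mathbb Eu||\mathbb Ev|+\sigma(u)\sigma(v)\big)\\&\le\big((1-\kappa)\sqrt{p_jp_l}+\kappa\big)\|u\|\|v\| .\end{aligned}$$
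A further application of Cauchy–Schwarz in (4) gives
$$(N-1)\operatorname{Cov}(U,V)\le\kappa\sum_{j\ne l}a_jb_l+(1-\kappa)\sum_{j\ne l}\sqrt{p_jp_l}\,a_jb_l .$$

The first sum is at most $(d-1)|a||b|$. The matrix in the second sum is symmetric with nonnegative entries, so its norm is its largest eigenvalue. For every real vector $e$,
$$\sum_{j\ne l}\sqrt{p_jp_l}\,e_je_l=\Big(\sum_j\sqrt{p_j}e_j\Big)^2-\sum_jp_je_j^2\le\Big(1-\frac1d\Big)\Big(\sum_j\sqrt{p_j}e_j\Big)^2\le M|e|^2 .$$
The second sum is therefore at most $M|a||b|$. Taking the supremum over $U,V$ yields
$$(N-1)\kappa\le(d-1)\kappa+(1-\kappa)M .$$
This is the first inequality. The second follows from $M\le d-1$ and $M\le1/\rho$.

If $T_1=T_2=\infty$, then $M=d-1$. The numbers of jumps of the two workloads in $[0,1]$ have correlation $(d-1)/(N-1)$, so equality holds.

Finally, let $T_1=T_2=0$ with identical replicas, and put $p=F(0)$. Let $U,V$ be the indicators that servers 1 and 2 are idle at time zero, and let $\varrho$ be their correlation. Then
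$$u_{t,j,x}=h(t,x)\mathbf 1\{W_1(t-)=0\}$$
for a deterministic function $h$, and $v$ has the same form with the same $h$. Dividing (4) by the variance gives
$$\varrho=\frac{d-1}{N-1}\,\frac{\mathbb P(W_1=W_2=0)}p=\frac{d-1}{N-1}\big(p+\varrho(1-p)\big).$$
Since $M=(d-1)p$, the solution is $\varrho=M/(N-d+M)$. ∎

*Remark 1.* In the second equality case, $M=(d-1)/(1+\rho d)$, so $\kappa\to0$ if and only if $N-d\to\infty$. This case includes deterministic service times, for which the replicas are also independent.

The next lemma passes from two servers to many. Define
$$\delta=\frac{m+1}{N-d+1}.$$
For a function $\psi$, abbreviate $\mathbb E\psi(W)$ by $\mathbb E\psi$ and $\sigma(\psi(W))$ by $\sigma(\psi)$.

**Lemma 6.** *Let $\phi_1,\dots,\phi_k:\mathbb R_+\to[0,1]$ be measurable, and put $y=\sum_l\mathbb E\phi_l$. If $k<N$ and $\psi\ge0$ is in $L^2(F)$, then*
$$\Big|\mathbb E\Big[\psi(W_N)\prod_{l=1}^k(1-\phi_l(W_l))\Big]-\mathbb E\psi\prod_{l=1}^k(1-\mathbb E\phi_l)\Big|\le\tfrac32\delta ky\,\mathbb E\psi+2\delta\sqrt{ky}\,\sigma(\psi). \tag{5}$$
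*If $k\le N$, then*
$$\Big|\mathbb E\prod_{l=1}^k(1-\phi_l(W_l))-\prod_{l=1}^k(1-\mathbb E\phi_l)\Big|\le\tfrac32\delta ky. \tag{6}$$

*Proof.* See Appendix B. ∎

**Corollary 7.** *Fix $\lambda,G,T_1,T_2$ and $k$, and let $N\to\infty$.*

*(a) Uniformly in $d$ and in Borel sets $A_1,\dots,A_k$,*
$$\mathbb P(W_1\in A_1,\dots,W_k\in A_k)=\prod_{i=1}^k\mathbb P(W\in A_i)+O\Big(\frac1{N-d+1}\Big).$$

*(b) For fixed $d$, the law of $(W_1,\dots,W_k)$ converges in total variation to $F^{\otimes k}$. In particular, Conjecture 1 of [1] holds.*

*Proof.* Part (a) is (6) with $\phi_i=1-\mathbf 1_{A_i}$.

For (b), we compare inputs over a finite window, as in [4]. Let $e(t)$ be the probability that $W_1$ differs from the workload obtained by starting empty at time $-t$. This probability does not depend on $N$, and it tends to zero as $t\to\infty$ by Lemma 1.

The joint input to servers $1,\dots,k$ during $(-t,0]$ is a marked Poisson process. Its intensity differs from that of $k$ independent inputs by a signed measure of total variation at most
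$$3\binom k2\frac{\lambda d(d-1)t}{N-1}.$$
The total variation distance in (b) is therefore at most $2ke(t)+O(t/N)$. Let $N\to\infty$ and then $t\to\infty$. Uniqueness of the stationary law is part of Lemma 1. ∎

## 4. Performance Analysis

### 4.1. Loss probability and response time distribution

**Theorem 8.** *For every $1\le d\le N$,*
$$|P_L-P_L^\circ|\le\sup_{t\ge0}\big|\mathbb P(R>t)-\mathbb P(R^\circ>t)\big|\le\frac32\,m(m+1)\,\frac d{N-d+1}.$$

*Proof.* Condition on the service vector $\mathbf x$ of the tagged job, and set
$$\phi_j^t(w)=\mathbf 1\{w\le\theta_j,\ w+x_j\le t\}.$$
Then $\mathbf 1\{R>t\}=\prod_j(1-\phi_j^t(W_j))$ and $\sum_j\mathbb E\phi_j^t\le m$. Apply (6) and average over $\mathbf x$. Letting $t\to\infty$ gives the bound for the loss probability. ∎

### 4.2. Conditional mean response time

Let $B=T_1$ if $T_1<\infty$, and let $B=\int_0^\infty\sqrt{\bar F(x)}\,dx$ otherwise.

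**Theorem 9.** *(a) If $B<\infty$, then*
$$|\tau-\tau^\circ|\le4(m+1)^3\Big(B+\frac1\mu\Big)\frac d{N-d+1}.$$

*(b) Suppose that $T_1<\infty$, or that $\mathbb EX^{3+\varepsilon}<\infty$ for some $\varepsilon>0$. Then $|\tau-\tau^\circ|\le Cd/N$ for all stable $d\le N$, where $C$ depends only on $\lambda,G,T_1,T_2$.*

*(c) If $T_1=\infty$ and $\mathbb EX^2<\infty$, then $\tau-\tau^\circ\to0$ whenever $d/N\to0$.*

*Proof.* (a) Condition on $\mathbf x$. Put $\phi_j^\infty(w)=\mathbf 1\{w\le\theta_j\}$ and $\psi_j^t=\phi_j^\infty-\phi_j^t$. Telescoping gives
$$\mathbf 1\{t<R<\infty\}=\sum_j\psi_j^t(W_j)\prod_{l<j}(1-\phi_l^\infty(W_l))\prod_{l>j}(1-\phi_l^t(W_l)).$$
We have
$$\mathbb E\psi_j^t=\mathbb P(t-x_j<W\le\theta_j)\le p_j\bar F(t-x_j),$$
and this probability vanishes for $t\ge x_j+T_1$. Consequently,
$$\int_0^\infty\mathbb E\psi_j^t\,dt\le p_j(B+x_j),\qquad\int_0^\infty\sigma(\psi_j^t)\,dt\le\sqrt{p_j}\,(B+x_j).$$

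Apply (5) to each summand, with $k\le d$ and $y\le m$. Integrate over $t$ and $\mathbf x$, and use $\sum_j\sqrt{p_j}\le\sqrt{dm}$. This gives
$$\Delta:=\big|\mathbb E[R;R<\infty]-\mathbb E[R^\circ;R^\circ<\infty]\big|\le\delta dm\Big(\frac32m+2\Big)\Big(B+\frac1\mu\Big).$$
If $T_1=\infty$, no job is lost, and (a) follows.

If $T_1<\infty$, the smallest index of an accepted replica is independent of the job's service vector. Hence $\tau\le B+1/\mu$. Also, $1-P_L^\circ\ge1-e^{-m}\ge m/(m+1)$. By Theorem 8,
$$|\tau-\tau^\circ|\le\frac{\Delta+\tau|P_L-P_L^\circ|}{1-P_L^\circ}\le\delta d(m+1)\Big(\frac32m+\frac72\Big)\Big(B+\frac1\mu\Big),$$
which implies (a).

(b) By Lemma 2, both $m$ and $B$ are bounded uniformly in $d$. Use (a) when $d\le N/2$. When $d>N/2$, use $0\le\tau,\tau^\circ\le B+1/\mu$.

(c) The primary replica is always served. Thus both response time tails are bounded by the integrable function $\mathbb P(W^*+X>t)$, with $W^*$ independent of $X$. Apply Theorem 8 and dominated convergence. ∎

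## 5. Response time with a large number of replicas

### 5.1. Replication on a positive fraction of the servers

Call a server *open* if its workload is at most $T_2$. When $d/N$ is close to $\alpha>0$, each job selects about a fraction $\alpha$ of the open servers. The number of open servers then depends on the last few interarrival times. The cavity approximation misses this dependence.

For $0<\alpha\le1$ and $y\ge0$, with the convention $0^0=1$, define
$$\Psi_\alpha(y)=e^y\prod_{n\ge0}\frac1{1+\alpha(1-\alpha)^ny}.$$
The product arises from the stationary law of an immigration process with binomial catastrophes, a model studied in [11, 12]. From $z^2/(2(1+z))\le z-\log(1+z)\le z^2/2$, we obtain
$$\frac{\alpha y^2}{4(1+y)}\le\log\Psi_\alpha(y)\le\frac{\alpha y^2}2. \tag{7}$$

**Theorem 10.** *Suppose that the replicas are independent, $G$ has a density and $T_2<\infty$. Put $y(t)=(d-1)r(t,T_2)$. Then*
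$$\lim_{N\to\infty}\ \max_{1\le d\le N}\ \sup_{t\ge0}\big|\mathbb P(R>t)-\mathbb P(R^\circ>t)\,\Psi_{d/N}(y(t))\big|=0 .$$

*Proof.* See Appendix C. ∎

**Corollary 11.** *Under the assumptions of Theorem 10, let $N\to\infty$ with $d=d(N)$. Then*
$$\sup_{t\ge0}|\mathbb P(R>t)-\mathbb P(R^\circ>t)|\to0\quad\text{if and only if}\quad d/N\to0 .$$
*If also $T_1=\infty$ and $\mathbb EX^2<\infty$, then $\tau-\tau^\circ\to0$ if and only if $d/N\to0$.*

*Proof.* Sufficiency follows from Theorems 8 and 9.

If $d/N\not\to0$, pass to a subsequence on which $d/N\to\alpha>0$ and $(d-1)F(T_2)\to c$. Step 1 of Appendix C shows that $c>0$ and $y(t)\to cG(t-T_2)$. Moreover,
$$\mathbb P(R^\circ>t)\ge\bar F(T_2)^d\,\bar G(t-T_2)\to e^{-c}\bar G(t-T_2).$$
By Theorem 10 and (7), the lower limit of $\mathbb P(R>t)-\mathbb P(R^\circ>t)$ is nonnegative for every $t$. It is positive on the nonempty open interval where $0<G(t-T_2)<1$. This proves the first assertion. The second follows from Fatou's lemma, using the integrable bound in the proof of Theorem 9(c). ∎

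*Remark 2.* Under $\pi(N,0,0)$ with independent exponential service, all servers are busy just after each arrival. Hence $P_L=\rho/(1+\rho)$ for every $N$. This agrees with Theorem 10, whereas the cavity value tends to $e^{-1/\rho}$.

### 5.2. Replication on idle secondary servers

In this subsection the policy is $\pi(d,\infty,0)$, the replicas are independent and exponential with $\mu=1$, and $\rho<1$.

**Proposition 12.** *In this setting, $\mathbb P(R>t)\ge\mathbb P(R^\circ>t)$ for all $t$. There is a constant $c_\rho>0$, depending only on $\rho$, such that*
$$\tau-\tau^\circ\ge c_\rho\,\frac{d-1}{N-1}\qquad(1\le d\le N).$$

*Proof.* See Appendix D. ∎

The order $d/N$ in Theorem 9(b) is therefore attained throughout $2\le d\le N$. To compare different values of $d$, put
$$c=\frac{1-\rho}\rho,\qquad K(t)=\frac{e^{-(1-\rho)t}-(1-\rho)e^{-t}}\rho,\qquad\tau_\infty=\int_0^\infty K(t)\,e^{-c(1-e^{-t})}\,dt .$$

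**Theorem 13.** *In this setting, there is a constant $C$, depending only on $\rho$, such that*
$$\frac1C\Big(\frac1d+\frac dN\Big)\le\tau-\tau_\infty\le C\Big(\frac1d+\frac dN\Big)\qquad(1\le d\le N).$$
*Consequently, every $d$ that minimizes $\tau$ is $\Theta(\sqrt N)$, and $\min_d\tau=\tau_\infty+\Theta(N^{-1/2})$.*

*Proof.* Solving (2), as in [1, Section 4], shows that $W$ has an atom
$$p=\frac{1-\rho}{1+(d-1)\rho}$$
at zero and is otherwise exponential with rate $1-\rho$. Thus $K(t)=\mathbb P(W+X>t\mid W>0)$. With $\gamma=1-e^{-t}$,
$$\mathbb P(R^\circ>t)=\big(pe^{-t}+(1-p)K(t)\big)(1-p\gamma)^{d-1}.$$
Since $e^{-t}\le K(t)\le1$, this lies between $K(t)(1-p\gamma)^d$ and $K(t)(1-p\gamma)^{d-1}$.

We have $dp=c(1-p)$ and $(d-1)p=c-p/\rho$. The bounds $-z/(1-z)\le\log(1-z)\le-z$ now give
$$e^{cp\gamma(1-\gamma)}\le\frac{\mathbb P(R^\circ>t)}{K(t)e^{-c\gamma}}\le e^{p/\rho}.$$
Since $(1-\rho)/d\le p\le c/d$, integration shows that $\tau^\circ-\tau_\infty$ lies between two positive multiples of $1/d$.

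Combine this with Theorem 9(b) and Proposition 12 to obtain the displayed bounds. Comparison with $d=\lceil\sqrt N\rceil$ proves the last assertion. ∎

## 6. Discussion & Future work

Theorem 5 bounds the dependence between two servers in terms of $N-d$ and the mean number of replicas that are served. Work conservation keeps this mean bounded however many replicas are sent. This is why the cavity formulas remain accurate for all $d=o(N)$.

Three questions remain. When $T_1=\infty$, we do not know whether a second service moment suffices for the rate $d/N$ in Theorem 9. Theorem 10 does not cover identical replicas or lattice service times, where servers can synchronize. Finally, Theorem 13 gives the order of the optimal $d$ for exponential service, but neither its leading constant nor its order for other service laws.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a server. Let $T$ be the largest finite threshold, or zero if there is none. Let $A(s,t]$ be the work arriving in $(s,t]$ with infinite threshold. Let $X(s)$ be the size of the replica arriving at time $s$, or zero if none arrives. The stationary process
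$$Y(t)=\sup_{s\le t}\{T+X(s)+A(s,t]-(t-s)\}$$
is finite by stability and the strong law of large numbers.

Start the server from $w$ at time $s_0$. Consider the last time before $t$, if there is one, at which it was empty or accepted a replica with finite threshold. This shows that its workload at time $t$ is at most
$$\max\{Y(t),\ w+A(s_0,t]-(t-s_0)\}.$$
The second term tends to $-\infty$ as $s_0\to-\infty$.

Choose $L$ with $\mathbb P(Y(0)\le L)>0$. The event that $Y(n)\le L$ and no replica arrives in $(n,n+L]$ has positive probability. By ergodicity, it occurs for arbitrarily negative integers $n$. On this event, every sufficiently early start from $w$ leaves the server empty at time $n+L$. The trajectory after that time depends on neither $w$ nor $s_0$.

This construction commutes with time shifts, so it is stationary. It also gives convergence to the constructed law from every initial state, which proves uniqueness. ∎

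*Proof of Lemma 2.* The bounded process $W_1(t)\wedge x$ decreases at rate $\mathbf 1\{0<W_1(t)\le x\}$. It jumps by $X\wedge(x-W_1(t-))_+$ at each acceptance. Equating the mean rates gives (1). Letting $x\to\infty$ gives $\rho m=1-F(0)$. Differentiation gives (2), whose right side is at most $\lambda m\le\mu$.

Let $X_e$ have density $\mu\bar G$ on $(0,\infty)$ and be independent of $W$. Subtracting (1) from its limit gives
$$\bar F(x)=\rho\sum_j\mathbb P(W+X_e>x,\ W\le\theta_j),\qquad x\ge0 .$$
If $T_1<\infty$, we may therefore take $W^*=T_1+X_e$.

If $T_2<T_1=\infty$, then $\rho(m-1)\le1-\rho$. Hence, for all real $x$,
$$\bar F(x)\le\rho\,\mathbb P(W+X_e>x)+(1-\rho)\,\mathbb P(T_2+X_e>x).$$
By iteration, we may take $W^*$ to be $T_2$ plus a geometric sum of independent copies of $X_e$.

If $T_2=\infty$, only finitely many $d$ are stable, and each server is an M/G/1 queue. Take for $W^*$ the Pollaczek–Khinchine geometric sum for the largest stable $d$.

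In every case, the moment assertion follows from $\mathbb EX_e^r=\mu\,\mathbb EX^{r+1}/(r+1)$. ∎

## Appendix B. Proof of Lemma 6

Theorem 5 gives $(N-d)\kappa\le m$, and hence
$$\frac1N\le\kappa+\frac{1-\kappa}N\le\delta .$$
For $f\in L^2(F)$, the empirical mean $\hat f=N^{-1}\sum_if(W_i)$ therefore satisfies $\sigma(\hat f)\le\sqrt\delta\,\sigma(f)$. We also have $\sum_l\sigma(\phi_l)\le\sqrt{ky}$.

**Step 1: Sampling with replacement.** Let $I_0,\dots,I_k$ be independent uniform server indices, independent of the workloads. Put $J_0=I_0$. For $l\ge1$, put $J_l=I_l$ if this index is not among $J_0,\dots,J_{l-1}$. Otherwise, choose $J_l$ uniformly from the unused indices. Then $J$ is a uniform tuple of distinct indices, and $\mathbb P(I_l\ne J_l)=l/N\le k\delta$.

For $H=I_l$ or $H=J_l$, we have $\mathbb P(H=I_0)\le1/N$. Conditioning on the indices gives
$$\mathbb E\big[\psi(W_{I_0})\phi_l(W_H);\,I_l\ne J_l\big]\le k\delta\,\mathbb E\psi\,\mathbb E\phi_l+\delta\,\sigma(\psi)\sigma(\phi_l).$$
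For numbers in $[0,1]$, we have $\prod a_l-\prod b_l\le\sum(a_l-b_l)_+$. Apply this in both directions to the products indexed by $I$ and $J$. By exchangeability, the first expectation in (5) differs from $\mathbb E[\hat\psi\prod_l(1-\hat\phi_l)]$ by at most
$$\delta ky\,\mathbb E\psi+\delta\sqrt{ky}\,\sigma(\psi).$$

**Step 2: Replacing empirical means by expectations.** Put
$$S=\sum_l|\hat\phi_l-\mathbb E\phi_l|,\qquad\Delta=\prod_l(1-\hat\phi_l)-\prod_l(1-\mathbb E\phi_l).$$
Then $|\Delta|\le S$ and $\|S\|\le\sqrt{\delta ky}$. The linear term in the Taylor expansion of $\Delta$ has mean zero, and the remainder is at most $S^2/2$ in absolute value. Hence
$$|\mathbb E[\hat\psi\Delta]|\le\mathbb E\psi\,|\mathbb E\Delta|+\sigma(\hat\psi)\|S\|\le\tfrac12\delta ky\,\mathbb E\psi+\delta\sqrt{ky}\,\sigma(\psi).$$
Adding the two errors proves (5).

For (6), apply (5) with $\psi=1-\phi_k$ and the other $k-1$ functions. Write $p=\mathbb E\phi_k$. Then $\sigma(\psi)\le\sqrt p$ and
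$$2\sqrt{(k-1)(y-p)p}\le(k-1)p+(y-p).$$
The total error is at most $\frac32\delta ky$. ∎

## Appendix C. Proof of Theorem 10

Put $c_d=(d-1)F(T_2)$, so that $y(t)\le c_d\le1/\rho$. It suffices to consider sequences along which $d/N\to\alpha$ and $c_d\to c$. If $\alpha=0$, the result follows from Theorem 8 and (7). We therefore assume $\alpha>0$. Then $d\to\infty$ and $F(T_2)\to0$.

**Step 1: The marginal law near $T_2$.** For $\varepsilon>0$, equation (1) at $x=T_2$ gives
$$F(T_2)\ge\lambda d\,\mathbb E[X\wedge\varepsilon]\,F(T_2-\varepsilon).$$
Since $G$ is uniformly continuous, it follows that
$$NF(T_2-\varepsilon)\to0,\qquad\sup_t|y(t)-cG(t-T_2)|\to0. \tag{8}$$
For $T_2<w\le T_2+\varepsilon$, equation (2) gives
$$\lambda(c_d-o(1))\bar G(2\varepsilon)\le F'(w)\le\lambda\big(c_d+F(T_2)+\mu\varepsilon\big).$$
Thus
$$\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\Big|\frac{F(T_2+\varepsilon)-F(T_2)}\varepsilon-\lambda c\Big|=0. \tag{9}$$
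Also, $F'\le\lambda(F+c_d)$ on $(0,\infty)$, so $F(w)\le(F(0)+c_d)e^{\lambda w}$. The laws $F$ are tight by Lemma 2(b), and therefore $c>0$.

**Step 2: A law of large numbers.** Let $\hat F$ be the empirical distribution function of $W_1,\dots,W_N$. We show that
$$\sup_w|\hat F(w)-F(w)|\to0\quad\text{in probability}. \tag{10}$$
Theorem 5 does not give this when $N-d$ is bounded, so we use a coupling.

Give each server its own i.i.d. list of service times with law $G$. Let the server use this list, in order, for the secondary replicas that it accepts. Since the replicas are independent, this does not change the law of the system.

Define a process $V_i$ that starts at $\max\{W_i(0),T_2\}$ and decreases at unit rate. It receives the primary replicas of server $i$ and accepts them under the threshold $T_1$. Whenever it reaches $T_2$, it jumps immediately by the next entry of the list. These dynamics do not involve $d$ or $N$. Given their initial values, $V_1$ and $V_2$ are independent, because different servers have independent primary streams.

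Fix $t$. For Lebesgue-almost every initial value above $T_2$, the following hold almost surely:

- $V_i$ reaches $T_2$ a finite number $n$ of times in $[0,t]$;
- none of these visits occurs at time $t$ or at a primary arrival;
- no primary replica finds $V_i$ exactly at $T_1$.

Fix such a path. Suppose that every subinterval of $[0,t]$ of length $\gamma$ contains a secondary arrival at server $i$. If $\gamma$ is small enough, depending on the path, induction over the events of $V_i$ gives the following description. The two processes make the same decisions on primary replicas. The process $W_i$ accepts one secondary replica within time $j\gamma$ after the $j$th visit, and accepts no others. From that acceptance until the next visit, $0\le W_i-V_i\le j\gamma$.

For the induction step, suppose that the difference before a visit is $D$. If $W_i$ waits a time $e\le\gamma$ for a secondary replica after reaching $T_2$, the new difference is $D+(e-T_2)_+$.

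Hence $|W_i(t)-V_i(t)|\le n\gamma$. For each fixed $\gamma$, the condition on secondary arrivals holds with probability tending to one. The initial laws are tight, put mass $o(1)$ on $[0,T_2]$, and have density at most $\mu$ above $T_2$. It follows that $W_i(t)-V_i(t)\to0$ in probability.

The process $V_i$ regenerates at its visits to $T_2$. Its cycles have finite mean, and its mean time to the first visit is bounded over bounded sets of initial values. For $T_1=\infty$, these are M/G/1 busy period bounds with $\rho<1$. For $T_1<\infty$, each descent from a level at most $T_1$ reaches $T_2$ without an arrival with probability at least $e^{-\lambda(T_1-T_2)}$, and each failed attempt takes bounded mean time. The cycle law is nonlattice, since cycles without a primary arrival give it an absolutely continuous component.

A right-continuous regenerative process with nonlattice cycles of finite mean converges in law [13, Theorem VI.1.2]. For every bounded Lipschitz function $f$, therefore,
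$$\mathbb E[f(V_i(t))\mid V_i(0)=w]\to\ell(f)\qquad(t\to\infty),$$
where $\ell$ is the limiting law. The bound on the time to the first visit makes this convergence uniform over bounded sets of $w$.

Let $N\to\infty$ and then $t\to\infty$. Stationarity, tightness and conditional independence give
$$\mathbb Ef(W_1)\to\ell(f),\qquad\mathbb E[f(W_1)f(W_2)]\to\ell(f)^2 .$$
Thus $F$ converges weakly to $\ell$, and $\hat F$ does so in probability. The limit has no atoms, since $F(0)\to0$ and $F'\le\mu$. This proves (10).

**Step 3: The servers that are about to open.** We show that the point process
$$\Xi_N=\{N(W_i-T_2):W_i>T_2\}$$
converges in law to a Poisson process of rate $\lambda c$ on $(0,\infty)$.

Suppose that a replica is accepted at time $-u<0$ and finds workload $v$. Assign it the value $s=T_2+u-v$. By Campbell's formula, the expected number of such replicas at a given server with $s\in ds$ and size in $dx$ is at most
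$$\lambda m\,ds\,G(dx)\le\mu\,ds\,G(dx). \tag{11}$$

Let $s_i$ and $Y_i$ be the assigned value and the size of the last replica accepted by server $i$ before time zero. Then $W_i>T_2$ exactly when $Y_i>s_i$, and in that case $W_i-T_2=Y_i-s_i$. Call server $i$ *free* if $Y_i>s_i$ and no later primary replica reaches it during $(-(T_1-T_2),0)$.

An accepted replica is the last one and makes its server free if and only if its size exceeds $s$ and no such primary replica arrives. Indeed, these two conditions force all later replicas to be discarded. Neither the acceptance of a replica nor its value $s$ depends on its own size. Moreover, different servers are independent given all arrival times and server choices.

Condition on these times and choices, on the set of free servers, and on their values $s_i$. By the preceding observations, the sizes $Y_i$ at the free servers are then independent. Each has law $G$ conditioned on $(s_i,\infty)$.

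Let $g$ be the density of $G$, extended by zero to the negative axis. For a Borel set $A\subset(0,\varepsilon]$, define
$$q_i(A)=\mathbf 1\{i\text{ free}\}\frac{\int_Ag(s_i+a)\,da}{\bar G(s_i)},\qquad h_i=\mathbf 1\{i\text{ free}\}\frac{g(s_i)}{\bar G(s_i)}.$$
Thus $q_i(A)$ is the conditional probability that $i$ is free and $W_i-T_2\in A$. By (11), $\mathbb P(i\text{ free},\,s_i\in ds)\le\mu\bar G(s)\,ds$. Hence
$$\mathbb E\big|q_i(A)-|A|h_i\big|\le\mu|A|\,\omega(\varepsilon),\qquad\omega(\varepsilon):=\sup_{0<a\le\varepsilon}\int|g(s+a)-g(s)|\,ds, \tag{12}$$
and $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Similarly,
$$\mathbb E[h_i;h_i>L]\le\mu\int g(s)\,\mathbf 1\{g(s)>L\bar G(s)\}\,ds .$$
The variables $h_i$ are therefore uniformly integrable, and $\max_ih_i/N\to0$ in probability.

Suppose that $0<W_i-T_2\le\varepsilon$ but $i$ is not free. Then, after the last acceptance, a primary replica was discarded at a time $-u$ with $T_1-T_2-\varepsilon<u<T_1-T_2$. This is impossible if $T_1=\infty$. In all cases, (11) and the independence of later arrivals give
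$$\mathbb P(0<W_i-T_2\le\varepsilon,\ i\text{ not free})\le\lambda\mu\varepsilon^2. \tag{13}$$

Write $\hat h=N^{-1}\sum_ih_i$. Conditional independence, (12) and (13) yield
$$\mathbb E\Big|\frac{\hat F(T_2+\varepsilon)-\hat F(T_2)}\varepsilon-\hat h\Big|\le\lambda\mu\varepsilon+\mu\omega(\varepsilon)+\sqrt{\frac\mu{N\varepsilon}} .$$
Together with (9) and (10), this shows that $\hat h\to\lambda c$ in probability.

For every bounded Borel set $A\subset(0,\infty)$, equation (12) now gives
$$\sum_iq_i(A/N)\to\lambda c|A|,\qquad\max_iq_i(A/N)\to0$$
in probability. By (13), with probability tending to one, only free servers contribute points to $A$. The conditional joint generating function of the counts in finitely many disjoint bounded sets therefore converges to that of independent Poisson variables. This proves the claim.

**Step 4: The number of open servers.** Fix $L>0$, and let $Z$ be the number of open servers at time $L/N$. Its law does not depend on $L$. Let $Z_L$ count the servers that have a point $u\in(0,L]$ in $\Xi_N$ and receive no replica during $[u/N,L/N]$.

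We have $Z=Z_L$ unless one of the following occurs during $(0,L/N]$.

- A server that is open at time zero receives no replica. This has probability at most $NF(T_2)e^{-\lambda dL/N}\to(c/\alpha)e^{-\lambda\alpha L}$.
- An accepted replica leaves a workload of at most $T_2+L/N$. By (2) and (8), this has probability at most $\lambda L\,[F(T_2+L/N)+y(T_2+L/N)]\to0$.
- A server with a point in $(0,L]$ receives a primary replica. This has probability at most $\lambda\mu L^2/N\to0$.

After time is multiplied by $N$, the jobs in this window form a Poisson process of rate $\lambda$, independent of $\Xi_N$. In the limit, each job selects the members of any fixed finite set of servers independently with probability $\alpha$.

By Step 3, $Z_L$ therefore converges to a mixed Poisson variable with random mean
$$\lambda c\int_0^L(1-\alpha)^{n(v)}\,dv,$$
where $n(v)$ counts the jobs in the last $v$ units of scaled time. Letting $L\to\infty$, we find that $Z$ converges to a mixed Poisson variable with random mean $c\sum_{n\ge0}(1-\alpha)^nE_n$. Here the $E_n$ are independent unit exponentials. Thus, uniformly in $z\in[0,1]$,
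$$\mathbb E(1-z)^Z\to\prod_{n\ge0}\frac1{1+c(1-\alpha)^nz}. \tag{14}$$

**Step 5: The response time.** A primary replica that finds workload $w$ fails to finish within time $t$ with probability
$$\psi_t(w)=1-\mathbf 1\{w\le T_1\}G(t-w).$$
This function is monotone in $w$ and takes values in $[0,1]$. By (10), its empirical mean is $\mathbb E\psi_t+o(1)$ in probability, uniformly in $t$.

The number $Z$ of open servers is tight, so the primary server of a tagged job is open with probability $o(1)$. By (8), all open servers have workload $T_2-o(1)$ in probability. Given the workloads and a primary server that is not open, the open servers are selected asymptotically independently with probability $\alpha$. Therefore, uniformly in $t$,
$$\mathbb P(R>t)=\mathbb E\psi_t\cdot\mathbb E\big(1-\alpha G(t-T_2)\big)^Z+o(1).$$
On the other hand,
$$\mathbb P(R^\circ>t)=\mathbb E\psi_t\cdot\Big(1-\frac{y(t)}{d-1}\Big)^{d-1}=\mathbb E\psi_t\cdot e^{-y(t)}+o(1).$$
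Equations (8) and (14), with the continuity of $\Psi$, complete the proof. ∎

## Appendix D. Proof of Proposition 12

The argument is a quantitative form of the positive correlation property of monotone Markov chains [14]. The case $d=1$ is trivial, so let $d\ge2$.

Let $Q_i$ be the number of accepted replicas present at server $i$. The vector $Q$ is a Markov chain with bounded rates. Given $Q$, the workloads are independent Erlang variables. Hence
$$\mathbb P(R>t)=\mathbb E\prod_{j=1}^df_j(Q_j),\qquad\mathbb P(R^\circ>t)=\prod_{j=1}^d\mathbb Ef_j(Q_j).$$
Here $f_1(q)$ is the probability that a sum of $q+1$ unit exponentials exceeds $t$. For $j\ge2$, we put $f_j(q)=1-(1-e^{-t})\mathbf 1\{q=0\}$. All these functions are nondecreasing.

**Step 1: An interpolation identity.** Let $P_s$ be the semigroup of one queue, and put $f_j^s=P_sf_j$. A queue evolves by the monotone maps
$$q\mapsto(q-1)_+,\qquad q\mapsto q+1,\qquad q\mapsto\max\{q,1\},$$
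applied at total rate $1+\rho d$. Thus $f_j^s$ is nondecreasing, and
$$f_j^s(1)-f_j^s(0)\ge e^{-(1+\rho d)s}\big(f_j(1)-f_j(0)\big). \tag{15}$$

Let $\Delta_j\ge0$ be the increase in $f_j^s(Q_j)$ caused by one job with random server choices. Suppressing the arguments $Q_j$, define
$$\Gamma_s=\rho N\,\mathbb E\Big[\prod_j(f_j^s+\Delta_j)-\prod_jf_j^s-\sum_j\Delta_j\prod_{l\ne j}f_l^s\Big].$$
The expression in brackets is a sum of nonnegative terms, each containing at least two increments.

The quantity $\Gamma_s$ is the stationary mean of the difference between the joint generator and the sum of the single-queue generators, applied to $\prod_jf_j^s$. The joint generator has stationary mean zero, so
$$\frac d{ds}\,\mathbb E\prod_jf_j^s(Q_j)=-\Gamma_s .$$
Since $f_j^s\to\mathbb Ef_j(Q_j)$ pointwise as $s\to\infty$, bounded convergence gives
$$\mathbb E\prod_jf_j(Q_j)-\prod_j\mathbb Ef_j(Q_j)=\int_0^\infty\Gamma_s\,ds\ge0. \tag{16}$$
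This proves the first assertion.

**Step 2: Two idle servers.** Let $Z$ count the idle servers among $1,\dots,d$. Let $u_k$ be the probability that $k$ specified servers are all idle. The argument for (16), applied to two copies of $\mathbf 1\{q>0\}$, gives $u_2\ge u_1^2$. Since $u_1=F(0)\ge(1-\rho)/d$,
$$\mathbb E[Z(Z-1)]\ge(1-\rho)^2/2 .$$

Balancing the flows into and out of the event defining $u_k$ gives $\rho d\,u_k\le ku_{k-1}$. The $k$th factorial moment of $Z$ is therefore at most $k!/\rho^k$. Cauchy–Schwarz, applied to $Z(Z-1)$, now gives $\mathbb P(Z\ge2)\ge\beta$ for some $\beta>0$ depending only on $\rho$.

**Step 3: The lower bound.** Take $t\in[1,2]$, and put $a=e^{-2}$. For every $j$, we have $a\le f_j\le1$ and $f_j(1)-f_j(0)\ge a$.

The sum $S=\sum_j(1-f_j^s(Q_j))$ has mean at most $m\le1/\rho$, by stationarity. Also, $\prod_jf_j^s\ge e^{-S/a}$. By Markov's inequality,
$$\mathbb E\Big[\prod_jf_j^s;\ Z\ge2\Big]\ge\frac\beta2\,e^{-2/(a\beta\rho)}=:\beta' .$$

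On $\{Z\ge2\}$, keep only the term of $\Gamma_s$ that corresponds to one pair of idle servers. A job selects both with probability $d(d-1)/(N(N-1))$. By (15),
$$\Gamma_s\ge\rho d\,\frac{d-1}{N-1}\,a^2\beta'\,e^{-2(1+\rho d)s}.$$
Substituting in (16), we obtain
$$\mathbb P(R>t)-\mathbb P(R^\circ>t)\ge\frac{\rho a^2\beta'}{2(1+\rho)}\cdot\frac{d-1}{N-1}\qquad(1\le t\le2).$$
The difference is nonnegative for all other $t$. Integrating over $t$ proves the proposition. ∎
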